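\documentclass[10pt,a4paper]{article}
\usepackage[hscale=0.7,vscale=0.78]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\newtheorem{definition}{Definition}
\newtheorem{example}[definition]{Example}
\newtheorem{remark}[definition]{Remark}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\Ptime}{\ensuremath{\mathsf{P}}}
\newcommand{\NP}{\ensuremath{\mathsf{NP}}}
\newcommand{\PP}{\ensuremath{\mathsf{PP}}}
\newcommand{\CE}{\ensuremath{\mathsf{C_{=}P}}}
\newcommand{\GapP}{\ensuremath{\mathsf{GapP}}}
\newcommand{\sharpP}{\ensuremath{\mathsf{\#P}}}
\newcommand{\PSPACE}{\ensuremath{\mathsf{PSPACE}}}
\newcommand{\Poly}[1]{\textnormal{\textsc{Poly-Prob}}\ensuremath{_{#1}}}
\newcommand{\Bin}[1]{\textnormal{\textsc{Bin-Prob}}\ensuremath{_{#1}}}
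\newcommand{\vars}{\mathcal A}
\newcommand{\ops}{\mathcal O}
\newcommand{\init}{\mathcal I}
\newcommand{\goal}{\mathcal G}
\newcommand{\prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\AP}{Plans}
\DeclareMathOperator{\pre}{pre}
\DeclareMathOperator{\eff}{eff}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\Sym}{Sym}

\title{Probability Reasoning with Restricted Operators and Long Plans}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How likely is an operator to occur in a plan drawn uniformly from all plans of length at most~$\ell$? Speck et al.\ (AAAI 2025) showed that testing such a probability for equality with a given value is \CE-complete if $\ell$ is polynomial and operators are arbitrary. We determine which operators cause the hardness and what happens without the polynomial bound. Our classifications concern queries about one operator, in tasks that have no no-ops and at least one plan within the bound.

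For polynomial~$\ell$, we classify every restriction on the syntactic shapes of operators. The problem is in \Ptime{} if each allowed shape mentions one variable. Otherwise it is \CE-complete, for every fixed rational target value in $(0,1)$ and already on optimal plans. For $\ell$ in binary, we classify all bounds on the numbers of preconditions and effects. Without preconditions, the problem is in \Ptime{} for one effect and \CE-complete for more. With one precondition literal and one effect literal it is \PSPACE-complete, even for tasks with a plan of length two. Both classifications also hold for threshold tests, with \PP{} in place of \CE.
\end{abstract}

\section{Introduction}

A planning task often has far too many plans to inspect. One way to summarize them is to report how frequently each operator is used. Speck, Hecher, Gnad, Fichte, and Corr\^ea~\cite{speck25} formalized this as \emph{probability reasoning}: given a task, a length bound~$\ell$, a query, and a number~$p$, decide whether the fraction of plans that satisfy the query is exactly~$p$. Their central theorem states that this is \CE-complete for polynomially bounded~$\ell$.

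That theorem leaves two questions open. First, its reduction simulates a propositional formula, so already finding a plan is hard for the resulting tasks. Does the complexity drop for the simple operators that make planning tractable? Second, its upper bound relies on plans being short. What is the complexity when $\ell$ is written in binary and there may be doubly exponentially many plans?

\paragraph{Contributions}
We answer both questions for queries about a single operator. We assume that no operator is a no-op and that some plan meets the bound.
\begin{enumerate}
\item For polynomial~$\ell$, we prove a \emph{dichotomy over all sets of operator shapes}. The problem is in \Ptime{} if every shape mentions one variable, and \CE-complete otherwise (Theorem~\ref{thm:short}).
\item For binary~$\ell$, we prove a \emph{trichotomy over all bounds on the numbers of preconditions and effects}, with the classes \Ptime, \CE, and \PSPACE{} (Theorem~\ref{thm:long}).
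\item We exhibit a fragment in which optimal planning and facet reasoning take polynomial time while probability reasoning is \CE-complete (Proposition~\ref{prop:qual}).
\end{enumerate}

\paragraph{Techniques}
The main obstacle is that very simple operators cannot keep unwanted sequences from being plans. Our reductions therefore admit these plans and balance them exactly between those that use the queried operator and those that do not. For short plans, what remains is a multiple of a permanent. For long plans, something remains precisely if a space-bounded machine accepts. Table~\ref{tab:results} gives an overview.

\begin{table}[t]
\centering
\begin{tabular}{lllll}
\toprule
Preconditions & Effects & $\ell$ polynomial & $\ell$ binary & $\ell$ binary, delete-free\\
\midrule
$k=0$ & $m=1$ & in \Ptime & in \Ptime & in \Ptime\\
$k=0$ & $m\geq2$ & \CE-c & \CE-c & \CE-c\\
$k\geq1$ & $m\geq1$ & \CE-c & \PSPACE-c & \CE-c\\
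\midrule
Ref. & & Thm.~\ref{thm:short} & Thm.~\ref{thm:long} & Thm.~\ref{thm:long}\\
\bottomrule
\end{tabular}
\caption{\textit{Deciding $\prob_\ell[\Pi,o]=p$ when a plan of length at most $\ell$ exists.} Operators have at most $k$ preconditions and $m$ effects. For $\prob_\ell[\Pi,o]\geq p$, replace \CE{} by \PP.}
\label{tab:results}
\end{table}

\subsection*{Related Work}
Counting polynomially bounded plans is \sharpP-complete, and plan counting with a binary bound is \PSPACE-complete~\cite{speck20}. Facet reasoning on plans was introduced in~\cite{speck25} and developed further in~\cite{gnad25}. Classifying tasks by their preconditions and effects goes back to Bylander~\cite{bylander94}. He left open whether plan existence with one precondition and one effect is in \NP; see~\cite{edelkamp26} for partial results. Our \PSPACE{} bound concerns the same fragment, but does not bear on plan existence.

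Hardness of counting does not by itself imply hardness of an equality test~\cite{chan23}. The closest earlier technique is Curticapean's parity separation~\cite{curticapean16}. It writes a signed count as the difference of two unsigned ones, and shows that testing whether two graphs have equally many perfect matchings is \CE-complete. The case of two active roles in our dichotomy is a variant of that result. The case of a single active role, in which the order of operators matters, does not concern matchings. Differences of two restricted counts also appear in~\cite{bannach25}.

Our construction for short plans combines the averaging behind Glynn's permanent formula~\cite{glynn10} with the parity gadget of Cai, F\"urer, and Immerman~\cite{cfi92}, which was used for counting hardness in~\cite{curticapean24}. We count orders by volumes, as in~\cite{stanley86}. For long plans, we draw on the simulation of linear bounded automata by Petri nets~\cite{jones77} and on the idea of voter model duality~\cite{holley75}. The integer growth rates that we exploit for precondition-free tasks are familiar from random walks on hyperplane arrangements~\cite{bhr99}.

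\section{Preliminaries}

\paragraph{Computational Complexity}
\GapP{} is the class of differences of two \sharpP{} functions. It contains every sum of a polynomial-time integer function over all strings of a polynomial length. The classes \CE{} and \PP{} consist of the languages $\{w\mid f(w)=0\}$ and $\{w\mid f(w)\geq0\}$, respectively, with $f\in\GapP$~\cite{fenner94}. Unless stated otherwise, hardness refers to polynomial-time many-one reductions.

\paragraph{Classical Planning}
We use the notation of~\cite{speck25}. A \emph{task} $\Pi=\langle\vars,\ops,\init,\goal\rangle$ has Boolean variables~$\vars$, operators~$\ops$, an initial state $\init\colon\vars\to\{0,1\}$, and a partial assignment~$\goal$ as its goal. An operator~$o$ consists of partial assignments $\pre_o$ and $\eff_o$, whose literals are its \emph{preconditions} and \emph{effects}. It can be applied in any state that agrees with $\pre_o$, and it overwrites that state with $\eff_o$. A \emph{plan} is an applicable sequence of operators, repetitions allowed, that leads from $\init$ to a state agreeing with~$\goal$. The plans of length at most~$\ell$ form the set $\AP_\ell(\Pi)$. A task is \emph{delete-free} if all effects assign the value~$1$. Throughout, we exclude \emph{no-ops}: every operator has an effect that is not among its preconditions.

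\paragraph{Probability Reasoning}
A \emph{query}~$Q$ is a CNF formula over atoms. An \emph{untimed} atom says that an operator occurs in the plan, or that a variable is true in some visited state. A \emph{timed} atom says the same about a given position, and is false if the plan has no such position. An \emph{operator query} is a single untimed atom $o\in\ops$. Writing $\AP_\ell(\Pi,Q)$ for the plans in $\AP_\ell(\Pi)$ that satisfy~$Q$, we have
\[
\prob_\ell[\Pi,Q]=\frac{|\AP_\ell(\Pi,Q)|}{\max(1,|\AP_\ell(\Pi)|)}.
\]

\begin{definition}
An instance consists of a task~$\Pi$, a bound~$\ell$ in binary, a query~$Q$, and a rational $p\in[0,1]$, with the promise that $\AP_\ell(\Pi)\neq\emptyset$. The problems \Bin{=} and \Bin{\geq} ask whether $\prob_\ell[\Pi,Q]=p$ and $\prob_\ell[\Pi,Q]\geq p$, respectively. In \Poly{=} and \Poly{\geq}, we require $\ell\leq\|\Pi\|^c$ for a fixed $c\geq1$, where $\|\Pi\|$ is the size of~$\Pi$.
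\end{definition}

For $p=a/b$ with $b>0$, the promise ensures that $\prob_\ell[\Pi,Q]-p$ has the sign of
\begin{equation}\label{eq:D}
D=b\,|\AP_\ell(\Pi,Q)|-a\,|\AP_\ell(\Pi)|.
\end{equation}
For polynomial~$\ell$, this is a \GapP{} function, which is the membership argument of~\cite{speck25}. The promise is implicit there. It cannot be dropped unless $\NP\subseteq\CE$.

\begin{proposition}[$\star$]\label{prop:promise}
Without the promise, \Poly{=} is complete for the class $\{L_1\cap L_2\mid L_1\in\NP,\ L_2\in\CE\}$.\footnote{Proofs of starred statements are in the appendix.}
\end{proposition}

\begin{example}[Running Example]\label{ex:run}
Two servers $u$ and $v$ must be shut down, and each shutdown has to be ordered from a machine that is still running. A console~$c$ can reach both servers, and $v$ can reach~$u$. Let $1$ mean ``off''. The task~$\Pi_1$ starts with all variables~$0$, has the goal $u=v=1$, and has the operators
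\[
o_1=\langle c{=}0,\,u{=}1\rangle,\qquad o_2=\langle c{=}0,\,v{=}1\rangle,\qquad o_3=\langle v{=}0,\,u{=}1\rangle.
\]
Its optimal plans are $o_1o_2$, $o_2o_1$, and $o_3o_2$. Hence $\prob_2[\Pi_1,o_3]=1/3$.
\end{example}

\section{From Arbitrary to Restricted Operators}

A shape records everything about an operator except the names of its variables.

\begin{definition}[Shapes]
The \emph{role} of a variable~$v$ mentioned by an operator~$o$ is the pair $(\pre_o(v),\eff_o(v))$, with $*$ for an undefined value. The roles $(*,0)$, $(*,1)$, $(1,0)$, and $(0,1)$ are \emph{active}, and all others are \emph{passive}. The \emph{shape} of~$o$ is the multiset of its roles. For a set~$\Gamma$ of shapes, a \emph{$\Gamma$-task} is a task all of whose operators have their shape in~$\Gamma$.
\end{definition}

Since we exclude no-ops, every shape has an active role. Sets of shapes express any bound on the numbers or signs of preconditions and effects. They need not be closed under removing roles.

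\begin{theorem}[$\star$]\label{thm:short}
Let $\Gamma$ be a set of shapes, and restrict instances to $\Gamma$-tasks and operator queries.
\begin{enumerate}[label=(\roman*)]
\item If every shape in $\Gamma$ has size one, then \Poly{=} and \Poly{\geq} are in \Ptime.
\item Otherwise, \Poly{=} is \CE-complete and \Poly{\geq} is \PP-complete. Hardness holds for every fixed rational $p\in(0,1)$, even if $\ell$ is the optimal plan length and the number of operators that mention any one variable is bounded by a constant depending only on~$p$.
\end{enumerate}
\end{theorem}

\subsection{Tractable Shapes}

Part~(i) extends to queries with logarithmically many atoms.

\begin{lemma}[$\star$]\label{lem:local}
If every operator mentions one variable and $Q$ has $q$ distinct atoms, then $|\AP_\ell(\Pi,Q)|$ can be computed in time $4^q\cdot\mathrm{poly}(\|\Pi\|+\|Q\|+\ell)$.
\end{lemma}

\begin{remark}
Some restriction on queries is necessary. Let $F$ be a CNF formula with $n$ variables. Take operators $o_0,\dots,o_{2n-1}$ of any shape on disjoint variables, each initially applicable and needed for the goal, and let $\ell=2n$. A query can say that $o_{2i}$ and $o_{2i+1}$ occupy the positions $2i$ and $2i+1$ in some order, and that these $n$ binary choices satisfy~$F$. Its probability is $\#(F)/(2n)!$, where $\#(F)$ is the number of models. With arbitrary queries and $p$ in the input, the two problems are thus \CE-complete and \PP-complete for every $\Gamma\neq\emptyset$.
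\end{remark}

\subsection{Hard Shapes}

We reduce from permanents with signed entries. The first lemma is essentially known~\cite{valiant79,curticapean16}, and we prove it in the form that we need.

\begin{lemma}[$\star$]\label{lem:per}
Consider square matrices~$M$ over $\{-1,0,1\}$ with no zero on the diagonal and at most five nonzero entries per row and column. Deciding $\per M=0$ is \CE-hard, and deciding $\per M\geq0$ is \PP-hard.
\end{lemma}

Plan counts have no signs, so we next remove the negative entries. We identify $\pm$ with $\pm1$. For an $n\times n$ matrix~$M$ as above, take the $5n+2$ indeterminates $x_j^+,x_j^-,z_j$ for $1\leq j\leq n$ and $y_j^+,y_j^-$ for $0\leq j\leq n$. Let $\Phi$ be the product of the following $5n+1$ \emph{forms}:
\begin{align*}
&y_0^+,\\
&R_i=\textstyle\sum_{j:\,M_{ij}\neq0}x_j^{M_{ij}} &&(1\leq i\leq n),\\
&C_j^{\alpha\beta\gamma}=x_j^\alpha+y_{j-1}^\beta+y_j^\gamma+z_j &&(1\leq j\leq n,\ \alpha,\beta,\gamma\in\{+,-\},\ \alpha\beta\gamma=+).
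\end{align*}
The superscripts are labels, so every form is a sum of distinct indeterminates. For each of the $2n+1$ \emph{pairs} $u\in\{x_1,\dots,x_n,y_0,\dots,y_n\}$, put $\bar u=u^++u^-$ and $\hat u=u^+-u^-$. Let $\Sym$ average a polynomial over all $2^{2n+1}$ ways of exchanging $u^+$ with $u^-$ in some of the pairs.

\begin{lemma}[$\star$]\label{lem:sym}
With $S_j=\bar x_j+\bar y_{j-1}+\bar y_j+2z_j$, we have
\[
\Sym(\Phi\,\hat y_n)=\frac{\per M}{2^{2n+1}}\;\prod_{u}\hat u^2\;\prod_{j=1}^nS_j .
\]
\end{lemma}

This identity serves all hard shapes. Up to known factors, the numbers of plans with and without the queried operator will be the two values $\Lambda(\Phi y_n^\pm)$ of a linear functional with $\Lambda\circ\Sym=\Lambda$. If the shape has two active roles, $\Lambda$ extracts a coefficient. If it has an active and a passive role, $\Lambda$ is an integral over the unit cube. We never evaluate that integral, since the factor next to $\per M$ is positive almost everywhere on the cube.

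\begin{corollary}\label{cor:count}
Counting the polynomially bounded plans of $\Gamma$-tasks takes polynomial time in case~(i) of Theorem~\ref{thm:short}, and is \sharpP-complete under Turing reductions in case~(ii).
\end{corollary}
\begin{proof}
In case~(i), apply Lemma~\ref{lem:local} to the empty query. In case~(ii), the counts before and after deleting~$o$ determine $\prob_\ell[\Pi,o]$, and every \sharpP{} function can be computed with a \PP{} oracle.
\end{proof}

Recall from~\cite{speck25} that an operator is \emph{brave} if it occurs in some plan of $\AP_\ell(\Pi)$ and \emph{cautious} if it occurs in all. The \emph{facets} are given by the operators that are brave but not cautious. Let $\Gamma_1$ contain only the shape $\{(0,*),(*,1)\}$ of Example~\ref{ex:run}. This set falls under Theorem~\ref{thm:short}(ii), although its qualitative problems are easy.

\begin{proposition}[$\star$]\label{prop:qual}
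For $\Gamma_1$-tasks, the existence of a plan of length at most~$\ell$, the brave operators, the cautious operators, and hence the facets can be determined in polynomial time.
\end{proposition}

\section{From Short to Long Plans}

We now drop the polynomial bound on~$\ell$. The hard side of the dichotomy then splits.

\begin{theorem}\label{thm:long}
Let $k\geq0$ and $m\geq1$, where either may be infinite. Restrict instances to operator queries and to operators with at most $k$ preconditions and $m$ effects.
\begin{enumerate}[label=(\roman*)]
\item If $k=0$ and $m=1$, then \Bin{=} and \Bin{\geq} are in \Ptime.
\item If $k=0$ and $m\geq2$, then \Bin{=} is \CE-complete and \Bin{\geq} is \PP-complete.
\item If $k\geq1$, then both problems are \PSPACE-complete.
\end{enumerate}
On delete-free tasks, the conclusion of~(ii) holds for all $(k,m)\neq(0,1)$.
\end{theorem}

The integer $D$ in~\eqref{eq:D} may now have exponentially many bits. For two classes of tasks, its sign can nevertheless be read from a \GapP{} function.

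\begin{lemma}[$\star$]\label{lem:upper}
For tasks that are delete-free or have no preconditions, and for queries with untimed atoms only, \Bin{=} is in \CE{} and \Bin{\geq} is in \PP. For operator queries and operators with no precondition and one effect, both are in \Ptime.
\end{lemma}

Once operators may test a literal and write either value, two of them can copy one variable into another, possibly negated. We let such copies run in any order and follow the goal condition backwards, written as a polynomial. Its factors then move like tokens. A $4\times4$ Hadamard matrix makes all ways for a lone token to cross a gadget cancel, while two tokens can cross together. This yields the transitions of a Petri net.

\begin{lemma}[$\star$]\label{lem:pspace}
\Bin{=} and \Bin{\geq} are in \PSPACE. Both are \PSPACE-hard for operator queries and $p=1/2$, even if every operator has one precondition and one effect and the task has a plan of length two.
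\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:long}]
Lemma~\ref{lem:pspace} gives~(iii), and Lemma~\ref{lem:upper} gives the other upper bounds. The other lower bounds follow from Theorem~\ref{thm:short} for the delete-free shapes $\{(*,1),(*,1)\}$ and $\{(0,*),(*,1)\}$.
\end{proof}

\section{Discussion: Consequences for Plan Reasoning}

The tool presented in~\cite{speck25} compiles the plan space into a d-DNNF with one model per plan, whose models can then be counted in polynomial time~\cite{darwiche02}. By Corollary~\ref{cor:count}, unless $\Ptime=\PP$, no such compiler runs in polynomial time on $\Gamma$-tasks once $\Gamma$ has a shape of size at least two. On the other hand, Proposition~\ref{prop:qual} strengthens the case for facets, since they can be tractable where probabilities are as hard as in general tasks. All our lower bounds concern exact comparisons. They do not rule out good estimates.

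\section{Conclusion and Future Work}

For solvable tasks without no-ops, any shape that links two variables makes the probability of an operator \CE-hard to verify. With binary length bounds, the problem stays in \CE{} if preconditions or delete effects are absent, and is \PSPACE-complete already for one precondition and one effect.

Three questions remain. Our classification for long plans does not cover all sets of shapes; for instance, it leaves open positive preconditions with one effect of either sign. No-ops that test several variables change plan counts and are not covered either. Finally, one may ask for which shapes probabilities can be approximated efficiently.

\begin{thebibliography}{99}\small
\bibitem{bannach25} M.~Bannach, E.~D. Demaine, T.~Gomez, and M.~Hecher. \#P is sandwiched by one and two \#2DNF calls: Is subtraction stronger than we thought? In \emph{LICS}, 2025.
\bibitem{bhr99} P.~Bidigare, P.~Hanlon, and D.~Rockmore. A combinatorial description of the spectrum for the Tsetlin library and its generalization to hyperplane arrangements. \emph{Duke Math. J.}, 99, 1999.
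\bibitem{bylander94} T.~Bylander. The computational complexity of propositional STRIPS planning. \emph{Artif. Intell.}, 69, 1994.
\bibitem{cfi92} J.-Y. Cai, M.~F\"urer, and N.~Immerman. An optimal lower bound on the number of variables for graph identification. \emph{Combinatorica}, 12, 1992.
\bibitem{chan23} S.~H. Chan and I.~Pak. Computational complexity of counting coincidences. arXiv:2308.10214, 2023.
\bibitem{curticapean16} R.~Curticapean. Parity separation: A scientifically proven method for permanent weight loss. In \emph{ICALP}, 2016.
\bibitem{curticapean24} R.~Curticapean. Count on CFI graphs for \#P-hardness. In \emph{SODA}, 2024.
\bibitem{darwiche02} A.~Darwiche and P.~Marquis. A knowledge compilation map. \emph{J. Artif. Intell. Res.}, 17, 2002.
\bibitem{edelkamp26} S.~Edelkamp, J.~Fink, P.~Gregor, A.~Jonsson, and B.~Nebel. Intermediate results on the complexity of STRIPS$^1_1$. arXiv:2602.08708, 2026.
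\bibitem{fenner94} S.~Fenner, L.~Fortnow, and S.~Kurtz. Gap-definable counting classes. \emph{J. Comput. Syst. Sci.}, 48, 1994.
\bibitem{glynn10} D.~G. Glynn. The permanent of a square matrix. \emph{European J. Combin.}, 31, 2010.
\bibitem{gnad25} D.~Gnad, M.~Hecher, S.~A. Gaggl, D.~Rusovac, D.~Speck, and J.~K. Fichte. Interactive exploration of plan spaces. In \emph{KR}, 2025.
\bibitem{holley75} R.~Holley and T.~Liggett. Ergodic theorems for weakly interacting infinite systems and the voter model. \emph{Ann. Probab.}, 3, 1975.
\bibitem{jones77} N.~Jones, L.~Landweber, and Y.~E. Lien. Complexity of some problems in Petri nets. \emph{Theor. Comput. Sci.}, 4, 1977.
\bibitem{ladner89} R.~Ladner. Polynomial space counting problems. \emph{SIAM J. Comput.}, 18, 1989.
\bibitem{speck25} D.~Speck, M.~Hecher, D.~Gnad, J.~K. Fichte, and A.~B. Corr\^ea. Counting and reasoning with plans. In \emph{AAAI}, 2025. Extended version arXiv:2502.00145.
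\bibitem{speck20} D.~Speck, R.~Mattm\"uller, and B.~Nebel. Symbolic top-$k$ planning. In \emph{AAAI}, 2020.
\bibitem{stanley86} R.~P. Stanley. Two poset polytopes. \emph{Discrete Comput. Geom.}, 1, 1986.
\bibitem{valiant79} L.~G. Valiant. The complexity of computing the permanent. \emph{Theor. Comput. Sci.}, 8, 1979.
\end{thebibliography}

\appendix
\section{Omitted Proofs}

\subsection{Short Plans}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Every atom concerns one variable, directly or through an operator. Let $B$ be the set of these at most $q$ variables. For $v\notin B$, let $c_v(i)$ count the applicable sequences of $i$ operators on~$v$ that lead from $\init(v)$ to a value allowed by the goal. A two-state dynamic program computes these numbers for $i\leq\ell$. Sequences on different variables interleave freely. So the number $c(i)$ of such sequences on all variables outside~$B$ is $i!$ times the coefficient of $x^i$ in $\prod_{v\notin B}\sum_{j\leq\ell}c_v(j)x^j/j!$.

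Now replace every operator outside~$B$ in a plan by a blank. The resulting word determines all atoms. We count the applicable words by dynamic programming over the length, the number of blanks, the state on~$B$, and the set of atoms satisfied so far. The table has at most $4^q(\ell+1)^2$ entries. A word with $i$ blanks contributes $c(i)$ plans if it satisfies $Q$ and the goal on~$B$, and none otherwise.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:per}]
Let $\Delta$ be the value of a \GapP{} function on a given input. We construct $M$ such that $\per M$ is a positive multiple of~$\Delta$. The parsimonious Cook--Levin reduction gives a CNF formula~$F$ with nonempty clauses and a variable~$v$ such that $\Delta=\#(F\wedge v)-\#(F\wedge\neg v)$. Add the clause $w\vee\neg w$ for every variable~$w$.

Let $G=(V,E)$ have a vertex for every literal and every clause. Join complementary literals, and join each clause to its literals. No vertex is isolated. Let $T$ consist of the clauses and the literal~$\neg v$. Then
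\[
\sum_{I\text{ independent in }G}(-1)^{|I\cap T|}=\Delta .
\]
To see this, fix the literals in~$I$. The sum over the clause vertices vanishes unless every clause contains a chosen literal. In that case the literals form a model and $I$ contains no clause.

We write the rows of $M$ as linear forms in one indeterminate per column, so that $\per M$ is the coefficient of the product of all indeterminates in the product of all rows. There are indeterminates $a_{u,e},b_{u,e}$ for each edge~$e$ and endpoint~$u$, and $t_e,t'_e$ for each edge. A vertex~$u$ with edges $e_1,\dots,e_d$ has the rows $\pm a_{u,e_i}+b_{u,e_{i+1}}$ for $1\leq i\leq d$, with indices modulo~$d$. The sign is negative exactly if $i=1$ and $u\in T$. An edge with indeterminates $t,t'$, and with $a,b$ and $a',b'$ at its two ends, has the rows
\[
a-b'+t,\qquad b+b'+t,\qquad a'+b'-b+t+t',\qquad a'+t' .
\]
This gives $6|E|$ rows and columns, each with at most five nonzero entries. In the product of the four rows of an edge, the coefficient of $tt'$ is
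\[
(a-b')(b+b')+(a+b)(2a'+b'-b)=2(aa'+ab'+ba')-b^2-b'^2 .
\]
Squares do not contribute to the permanent. Hence the edge rows supply exactly one indeterminate at each end, never both $b$ and~$b'$, and the vertex rows supply the others. If row~$i$ of~$u$ supplies $b_{u,e_{i+1}}$, then row $i+1$ cannot supply $a_{u,e_{i+1}}$. So $u$ supplies either all its $a$'s or all its $b$'s, and the only constraint is that the vertices of the first kind form an independent set~$I$. This choice contributes $2^{|E|}(-1)^{|I\cap T|}$, whence $\per M=2^{|E|}\Delta$.

The contribution of $I=\emptyset$ is nonzero, so the support of~$M$ has a perfect matching. We compute one and permute the columns to move it to the diagonal.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sym}]
Substitute $u^\pm=(\bar u\pm\hat u)/2$. In the new coordinates, $\Sym$ keeps exactly the monomials in which every $\hat u$ has even degree. We have
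\begin{align*}
\prod_{\alpha\beta\gamma=+}(S+\alpha a+\beta b+\gamma c)
&=\bigl((S+c)^2-(a+b)^2\bigr)\bigl((S-c)^2-(a-b)^2\bigr)\\
&=(S^2+c^2-a^2-b^2)^2-4S^2c^2-4a^2b^2+8Sabc .
\end{align*}
Thus the product of the four forms $C_j^{\alpha\beta\gamma}$ equals $E_j+\frac12S_j\hat x_j\hat y_{j-1}\hat y_j$, where $E_j$ is even in every~$\hat u$.

Consider a term of $\Phi\hat y_n$ that is kept by $\Sym$. To be even in $\hat y_n$, it must use the second summand for $j=n$. To be even in $\hat y_{n-1}$, it must then use the second summand for $j=n-1$, and so on down to $j=1$. Finally, it must take $\hat y_0/2$ from the form $y_0^+$. These factors contain every $\hat x_j$ once, so the monomial taken from
\[
\prod_iR_i=2^{-n}\prod_i\sum_j\bigl(|M_{ij}|\,\bar x_j+M_{ij}\,\hat x_j\bigr)
\]
must be odd in every $\hat x_j$. As its degree is~$n$, it is $\prod_j\hat x_j$, which has the coefficient $2^{-n}\per M$. Multiplying the factors proves the claim.
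\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:short}]
(Membership): Part~(i) follows from Lemma~\ref{lem:local}, and the upper bounds in~(ii) follow from~\eqref{eq:D}.

(Hardness): Write $p=r^+/(r^++r^-)$ with positive integers $r^+,r^-$, and let $M$ be as in Lemma~\ref{lem:per}. We construct $\Pi$, $\ell$, and $o$ such that $Kr^+N^+$ plans in $\AP_\ell(\Pi)$ contain~$o$ and $Kr^-N^-$ do not. Here $K>0$ and $N^+>0$, and $N^+-N^-$ is a positive multiple of $\per M$. Then the promise holds, and $\prob_\ell[\Pi,o]-p$ has the sign of $\per M$.

Fix a shape in $\Gamma$ of size at least two. Select two of its members $\rho_1,\rho_2$ with $\rho_1$ active. We only specify the variables in these two roles. Every other role is filled by a \emph{private} variable, which occurs in no other operator and not in the goal, and which initially satisfies its precondition, if any. Private variables do not restrict sequences without repeated operators, and only such sequences will fit within the bound. When we \emph{prepare} a variable for an active role that writes the value~$e$, we give it the initial value $1-e$ and the goal value~$e$.

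\emph{Case 1: $\rho_2$ is active.} For $\eps\in\{+,-\}$, add indeterminates $c^\eps$ and $t_i^\eps$ for $1\leq i\leq r^\eps$. Add the form $f=c^++c^-$ and, for both $\eps$, the forms
\[
c^\eps+\textstyle\sum_it^\eps_i\qquad\text{and}\qquad t_i^\eps+y_n^{-\eps}\quad(1\leq i\leq r^\eps).
\]
There are now $\ell=5n+4+r^++r^-$ forms and equally many indeterminates. Create a variable for each form, prepared for $\rho_1$, and one for each indeterminate, prepared for~$\rho_2$. Whenever an indeterminate occurs in a form, create an operator on the two variables. Let $o$ be the operator for $f$ and~$c^+$.

All $2\ell$ prepared variables must change, and an operator changes at most two. Thus $\AP_\ell(\Pi)$ consists of the $K=\ell!$ orderings of each perfect matching between forms and indeterminates.

Suppose that $f$ is matched to~$c^\eps$. On the side $-\eps$, all new edges are then forced and use no original indeterminate. On the side~$\eps$, there are $r^\eps$ choices, each of which uses $y_n^{-\eps}$. So there are $r^\eps N^\eps$ such matchings, where $N^\eps=\Lambda(\Phi y_n^{-\eps})$ and $\Lambda$ extracts the coefficient of the product of the $5n+2$ original indeterminates. This functional satisfies $\Lambda\circ\Sym=\Lambda$. When we apply it in Lemma~\ref{lem:sym}, each $S_j$ must supply $2z_j$ and each $\hat u^2$ must supply $-2u^+u^-$. Hence
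\[
N^+-N^-=-\Lambda(\Phi\hat y_n)=2^n\per M .
\]

To see that $N^+>0$, match the form $y_0^+$ to its indeterminate and $R_i$ to $x_i^{M_{ii}}$. For each~$j$, match the four forms $C_j^{\alpha\beta\gamma}$ to $x_j^{-M_{jj}}$, $y_{j-1}^-$, $y_j^+$, and~$z_j$. This is possible by Hall's theorem, because the first three occur in three different two-element sets of these forms and $z_j$ occurs in all four. Only $y_n^-$ is left over, as required.

\emph{Case 2: $\rho_2$ is passive.} Then $\rho_2$ tests for some value~$c$ and leaves it unchanged. Let $e$ be the value written by~$\rho_1$, and put $r=r^++r^-$. Build an acyclic digraph as follows.
\begin{itemize}
\item Every indeterminate is a source.
\item Every form is a sink, with an arc from each of its indeterminates.
\item For both $\eps$, there is a path $y_n^\eps\to w^\eps_r\to\dots\to w^\eps_1$ through new vertices.
\item One more sink~$f$ has arcs from $w^+_{r^+}$ and $w^-_{r^-}$.
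\end{itemize}
Let $\ell$ be the number of vertices. Every vertex becomes a variable prepared for~$\rho_1$. An arc $(u,v)$ becomes an operator with $v$ in role $\rho_1$ and $u$ in role~$\rho_2$. Every source is in role $\rho_1$ in one operator, which has a private variable in role~$\rho_2$. Let $o$ be the operator of the arc $(w^+_{r^+},f)$.

A plan of length at most $\ell$ writes every vertex exactly once. In such a sequence, the operator of $(u,v)$ is applicable if and only if $u$ is written before~$v$ when $c=e$, and after~$v$ when $c\neq e$. Reversing time in the first case, we find that plans correspond to pairs consisting of a linear order on the vertices and, for each vertex~$v$ that is not a source, an arc $(u,v)$ with $u>v$. Each linear order describes a simplex of volume $1/\ell!$ in the unit cube. Therefore
\[
|\AP_\ell(\Pi)|=\ell!\int_{[0,1]^\ell}\ \prod_{v\text{ not a source}}\ \sum_{\text{arcs }(u,v)}\mathbf 1[\theta_u>\theta_v]\ d\theta .
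\]
The plans with and without $o$ correspond to the two summands for $v=f$.

Identify each indeterminate with its coordinate. Integrating out the sink of a form yields that form, so these sinks together yield~$\Phi$. Integrating out $f$ yields the coordinate of $w^\eps_{r^\eps}$, with $\eps=+$ for the plans with~$o$ and $\eps=-$ for the others. For the paths, the region $0<\theta_1<\dots<\theta_r<y$ has volume $y^r/r!$, and the mean of $\theta_i$ over it is $iy/(r+1)$. The two plan counts are thus $Kr^\eps N^\eps$, where
\[
K=\frac{\ell!}{(r!)^2(r+1)},\qquad N^\eps=\Lambda(\Phi y_n^\eps)>0,\qquad \Lambda(\Psi)=\int_{[0,1]^{5n+2}}\Psi\cdot(y_n^+y_n^-)^r .
\]
Again $\Lambda\circ\Sym=\Lambda$. By Lemma~\ref{lem:sym},
\[
N^+-N^-=\frac{\per M}{2^{2n+1}}\;\Lambda\Bigl(\prod_u\hat u^2\prod_jS_j\Bigr).
\]
The last factor is positive because its integrand is positive almost everywhere.

In both cases, the construction takes polynomial time and $\ell$ is the optimal plan length. Since $M$ has at most five nonzero entries per row and column, every variable is mentioned by $O(r^++r^-)$ operators.
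\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:promise}]
(Membership): We have $\prob_\ell[\Pi,Q]=p$ if and only if two conditions hold. The first is $D=0$, which is in \CE. The second is that $p=0$ or $\AP_\ell(\Pi)\neq\emptyset$, which is in \NP.

(Hardness): Reduce $L_2$ to an instance $(\Pi,\ell,o,1/2)$ of Theorem~\ref{thm:short}, with $\ell$ optimal. Reduce $L_1$ to the solvability of a task~$\Pi'$ whose plans all have a known polynomial length~$\ell'$. For example, $\Pi'$ can use a step counter to assign the variables of a CNF formula in turn and then verify its clauses in turn. Take the disjoint union of both tasks with the bound $\ell+\ell'$. Its plans are the interleavings of an optimal plan of $\Pi$ with a plan of~$\Pi'$, and every such pair has $\binom{\ell+\ell'}{\ell}$ interleavings. So the probability of $o$ is $\prob_\ell[\Pi,o]$ if $\Pi'$ is solvable, and $0$ otherwise.
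\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:qual}]
If the goal demands $0$ for a variable that is initially~$1$, there is no plan. Otherwise, let $X$ contain the variables with initial value~$0$ and goal value~$1$. Deleting steps from an applicable sequence keeps it applicable, as fewer variables become true. Call a set of variables \emph{feasible} if some applicable sequence writes each of its members once and nothing else. Then $\AP_\ell(\Pi)\neq\emptyset$ if and only if $X$ is feasible and $|X|\leq\ell$.

Call $v\in X$ \emph{removable} if some operator writes $v$ and tests a variable outside~$X$ that is initially~$0$. A nonempty feasible set has a removable member, namely the one written last. If $v$ is removable, then $X$ is feasible if and only if $X\setminus\{v\}$ is. Greedy removal therefore decides bounded plan existence.

An operator $o=\langle u{=}0,v{=}1\rangle$ is cautious if and only if deleting it leaves no plan within the bound. For braveness, there are three cases. If $\init(v)=1$, then $o$ never changes the state, and it is brave if and only if $\init(u)=0$ and a plan of length at most $\ell-1$ exists. If $\init(v)=0$ and $\goal(v)=0$, it is not brave. Otherwise, add $v=1$ to the goal, delete all other operators that write~$v$, and test for a plan. Any such plan contains~$o$. Conversely, in a plan that contains~$o$, we may replace the first step writing $v$ by~$o$ and delete the later ones, because $u$ is still $0$ at that point.
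\end{proof}

\subsection{Long Plans}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
Let $N=|\ops|$. We may assume that $\ell\geq N\geq1$, since otherwise there is no operator or the results for polynomial~$\ell$ apply.

\emph{Skeletons.} In a delete-free task, the \emph{skeleton} of a plan keeps the first occurrence of each operator. Later occurrences do not change the state, so the skeleton is a plan with the same untimed atoms. The plans with skeleton $\omega=o_1\cdots o_k$ arise uniquely by inserting, after each~$o_i$, a word over those of $o_1,\dots,o_i$ that are applicable there.

In a task without preconditions, the skeleton keeps the last occurrences instead. This preserves the final state. It also preserves the untimed atoms, because a variable is true at some point exactly if it is initially true or some operator in the plan makes it true. Here we may insert, before each~$o_i$, any word over $o_i,\dots,o_k$.

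In both cases, $k\leq N$, and the $i$-th alphabet has a size $\lambda_i\in\{0,\dots,N\}$ that is computable from~$\omega$ in polynomial time.

\emph{Counting the plans of one skeleton.} Put $\lambda_0=1$. The number of plans of length at most $\ell$ with skeleton $\omega$ is $\sum_{j_0+\dots+j_k=\ell-k}\prod_i\lambda_i^{j_i}$. Expanding at infinity shows that this is the sum of the residues of $z^\ell/\prod_{i=0}^k(z-\lambda_i)$. There is no pole at~$0$, since $\ell\geq k$. If $\lambda\geq1$ occurs $\nu\geq1$ times among the~$\lambda_i$, the residue at $\lambda$ is $q_{\omega,\lambda}\lambda^\ell$, where $q_{\omega,\lambda}$ is the coefficient of $u^{\nu-1}$ in
\[
(1+u/\lambda)^\ell\prod_{i:\,\lambda_i\neq\lambda}(\lambda-\lambda_i+u)^{-1}.
\]
Put $q_{\omega,\lambda}=0$ if $\lambda$ does not occur. Truncated power series compute $q_{\omega,\lambda}$ in polynomial time, as only $\binom\ell j$ with $j\leq N$ is needed. Each of its terms is an integer divided by a product of $(k+1-\nu)+(\nu-1)=k$ nonzero integers of absolute value at most~$N$. Hence $(N!)^Nq_{\omega,\lambda}$ is an integer. With $D$, $a$, and $b$ as in~\eqref{eq:D}, we obtain
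\[
(N!)^ND=\sum_{\lambda=1}^NG_\lambda\lambda^\ell,\qquad G_\lambda=\sum_\omega\bigl(b\cdot\mathbf 1[\omega\models Q]-a\bigr)(N!)^Nq_{\omega,\lambda},
\]
where $\omega$ ranges over the plans without repetitions. The integer $G_\lambda$ is a \GapP{} function of the instance and~$\lambda$. In particular, $|G_\lambda|<2^r$, where $r$ is a fixed polynomial in the input length.

\emph{The sign.} If $\ell<N(r+1)$, then $\ell$ is polynomial in the input length, and we use $D$ itself. Otherwise,
\[
\lambda^\ell/(\lambda-1)^\ell\geq(1+1/N)^\ell\geq2^{r+1}\qquad(2\leq\lambda\leq N).
\]
So $D$ has the sign of the last nonzero $G_\lambda$, and is zero if there is none. The same is true of $\sum_\lambda G_\lambda2^{(r+1)\lambda}$, which is a \GapP{} function. This proves the first statement.

\emph{No precondition and one effect.} Suppose that $d$ operators write a variable, and that $g$ of them write a value allowed by the goal. Let $\iota\in\{0,1\}$ indicate whether its initial value is allowed. The exponential generating function of the valid sequences on this variable is $\iota+(g/d)(e^{dx}-1)$, or $\iota$ if $d=0$. We multiply these functions as polynomials in $e^x$ and obtain $\sum_{\lambda=0}^Nc_\lambda e^{\lambda x}$ in polynomial time. Then
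\[
|\AP_\ell(\Pi)|=c_0+c_1(\ell+1)+\sum_{\lambda=2}^Nc_\lambda\frac{\lambda^{\ell+1}-1}{\lambda-1}.
\]
The plans without $o$ are counted in the same way after deleting~$o$. After clearing denominators, a positive multiple of $D$ therefore equals $\sum_{\lambda=1}^NG_\lambda\lambda^\ell$ with integers $G_\lambda$ computable in polynomial time. As above, either $\ell$ is small enough to evaluate the sum, or its last nonzero coefficient gives the sign.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pspace}]
(Membership): A nondeterministic machine can guess a plan step by step, storing only the state, a step counter, and the atoms satisfied so far. It can multiply its number of accepting paths by $a$ or $b$ through an initial guess. Thus both terms in~\eqref{eq:D} count the accepting paths of a polynomial-space machine that halts on all paths. By Ladner's theorem~\cite{ladner89}, the binary expansion of such a count can be output in polynomial working space. We compare the two numbers bit by bit, recomputing bits as needed.

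(Hardness): We reduce from the \PSPACE-complete problem of deciding whether a deterministic linear bounded automaton fails to accept a given word. We assume that it accepts in a unique control state with the head on the first cell.

\emph{The net.} A \emph{marking} is a set of places. A \emph{transition} is a tuple $t=(t_1,t_2,t_3,t_4)$ of distinct places. It can fire in a marking that contains its \emph{inputs} $t_1,t_2$, and replaces them by its \emph{outputs} $t_3,t_4$.

Take a head place $(q,i)$ for each control state $q$ and cell~$i$, and a cell place $(i,a)$ for each cell~$i$ and tape letter~$a$. For each step of the automaton that reads $a$ at $(q,i)$, writes~$b$, and continues at $(q',i')$, take two fresh places $X,Y$ and the transitions
\[
\bigl((q,i),(i,a),X,Y\bigr)\qquad\text{and}\qquad\bigl(X,Y,(q',i'),(i,b)\bigr).
\]
Let $V$ and $T$ be the sets of places and transitions. Let the marking $\mu_0$ encode the initial configuration, and let $v_*$ be the accepting head place. A marking reachable from $\mu_0$ either encodes a configuration, or consists of the places $X,Y$ of one step at some cell and one cell place for every other cell. Hence the automaton accepts if and only if a reachable marking contains~$v_*$. Moreover,
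\begin{equation}\label{eq:sep}
\text{no reachable marking contains an input and an output of the same transition.}
\end{equation}

\emph{The task.} For $1\leq i,j\leq4$, put $h_{ij}=-1$ if $i=j$ and $h_{ij}=1$ otherwise. Then
\begin{equation}\label{eq:had}
\sum_jh_{ij}h_{i'j}=4\cdot\mathbf 1[i=i'],\qquad h_{1j}h_{2j}h_{3j}h_{4j}=-1,\qquad\sum_jh_{ij}=2 .
\end{equation}
The \emph{main variables} are $\sigma_v$ for $v\in V$ and $\sigma_{t,j}$ for $t\in T$ and $1\leq j\leq4$. We write their two values as $\pm1$. For every $t$ and $j$, there are four \emph{copy instructions}:
\[
\sigma_{t_i}\gets h_{ij}\,\sigma_{t,j}\quad(i=1,2),\qquad\qquad\sigma_{t,j}\gets h_{ij}\,\sigma_{t_i}\quad(i=3,4).
\]
An instruction $\sigma\gets h\sigma'$ stands for the two \emph{copy operators} $\langle\sigma'{=}1,\,\sigma{=}h\rangle$ and $\langle\sigma'{=}{-1},\,\sigma{=}{-h}\rangle$. Exactly one of them is applicable in any state. We add variables $z^+,z^-,w$ with values in $\{0,1\}$ and, for $\eps\in\{+,-\}$, the operators
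\[
o^\eps=\langle z^{-\eps}{=}0,\ z^\eps{=}1\rangle,\qquad g^\eps=\langle z^\eps{=}1,\ w{=}1\rangle,\qquad e^\eps=\langle z^\eps{=}1,\ \sigma_{v_*}{=}\eps\rangle .
\]
Initially, all main variables are $1$ and $z^+=z^-=w=0$. The goal requires $w=1$ and $\sigma_v=1$ for all $v\in\mu_0$. Let $\ell=4\cdot2^{|V|}$. Every operator has one precondition and one effect, and $o^+g^+$ is a plan.

Every plan contains exactly one of the operators $o^+$ and $o^-$, possibly repeatedly: the goal needs one of them, and each disables the other for good. Let $N^\eps$ count the plans in $\AP_\ell(\Pi)$ that contain~$o^\eps$. We show that $N^+>N^-$ if the automaton accepts, and $N^+=N^-$ otherwise.

\emph{Tokens.} For a real function $f$ of the main variables, let $(Hf)(\sigma)$ be the sum, over all $16|T|$ instructions, of the value of $f$ after executing that instruction in~$\sigma$. Put $\varphi_{t,i}=\sum_jh_{ij}\sigma_{t,j}$. We call the symbols $\sigma_v$ and $\varphi_{t,i}$ \emph{tokens}, located at the places $v$ and~$t_i$, respectively. A set~$S$ of tokens is \emph{legal} if
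\begin{itemize}
\item its locations are pairwise distinct and lie in a common reachable marking, and
\item it does not contain both $\varphi_{t,3}$ and $\varphi_{t,4}$ for any~$t$.
\end{itemize}
Subsets of legal sets are legal. By~\eqref{eq:sep}, for each $t$, a legal set contains either at most one token $\varphi_{t,i}$, or exactly $\varphi_{t,1}$ and~$\varphi_{t,2}$. Let $f_S$ be the product of the tokens in~$S$. By~\eqref{eq:had}, $f_S$ is positive in the initial state.

We compute $Hf_S$ for legal~$S$ by adding up the changes that the instructions cause in~$f_S$. Instructions that write $\sigma_v$ affect only the factor~$\sigma_v$, and its changes sum to
\[
\sum_{(t,i):\ i\leq2,\ t_i=v}(\varphi_{t,i}-4\sigma_v).
\]
The instruction $\sigma_{t,j}\gets h_{ij}\sigma_{t_i}$ affects only the factors $\varphi_{t,i'}$. It adds $h_{i'j}\delta_{ij}$ to such a factor, where $\delta_{ij}=h_{ij}\sigma_{t_i}-\sigma_{t,j}$. By~\eqref{eq:had}, the changes of a single factor $\varphi_{t,i'}$ sum to
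\[
\sum_{i=3}^4\sum_{j=1}^4h_{i'j}\delta_{ij}=-2\varphi_{t,i'}+4\sigma_{t_{i'}}\cdot\mathbf 1[i'\geq3].
\]
For the product $\varphi_{t,1}\varphi_{t,2}$, we use $\delta_{ij}^2=2-2h_{ij}\sigma_{t_i}\sigma_{t,j}$. From~\eqref{eq:had}, we have $\sum_jh_{1j}h_{2j}=0$, $h_{1j}h_{2j}h_{3j}=-h_{4j}$, and $h_{1j}h_{2j}h_{4j}=-h_{3j}$. So its changes sum to
\[
-4\varphi_{t,1}\varphi_{t,2}+\sum_{i=3}^4\sum_{j=1}^4h_{1j}h_{2j}\delta_{ij}^2
=-4\varphi_{t,1}\varphi_{t,2}+2\sigma_{t_3}\varphi_{t,4}+2\sigma_{t_4}\varphi_{t,3}.
\]
Altogether,
\begin{equation}\label{eq:H}
Hf_S=(16|T|-\kappa_S)\,f_S+\sum_{S\to S'}\mathrm{wt}(S\to S')\,f_{S'} .
\end{equation}
Here $\kappa_S$ collects the negative terms. Each transition contributes at most $8$ through its inputs and at most $4$ through its own tokens, so $\kappa_S\leq12|T|$. The sum ranges over the following \emph{moves}.
\begin{enumerate}[label=(M\arabic*),leftmargin=3.5em]
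\item For $i\in\{1,2\}$, replace $\sigma_{t_i}$ by $\varphi_{t,i}$, with weight~$1$.
\item Replace $\varphi_{t,1},\varphi_{t,2}$ by $\sigma_{t_3},\varphi_{t,4}$ or by $\varphi_{t,3},\sigma_{t_4}$, each with weight~$2$.
\item For $i\in\{3,4\}$, replace $\varphi_{t,i}$ by $\sigma_{t_i}$, with weight~$4$.
\end{enumerate}
All moves preserve legality. Indeed, (M1) and (M3) keep the locations and create no token $\varphi_{t,3}$ or $\varphi_{t,4}$. For (M2), fire $t$ in the marking that witnesses the legality of~$S$. By~\eqref{eq:sep}, no token of $S$ was located at $t_3$ or~$t_4$, so both conditions hold again. Thus~\eqref{eq:H} involves only legal sets and positive coefficients.

Finally, let $E^\eps f$ arise from $f$ by setting $\sigma_{v_*}=\eps$. Then
\begin{equation}\label{eq:E}
E^\eps f_S=\eps\,f_{S\setminus\{\sigma_{v_*}\}}\ \text{ if }\sigma_{v_*}\in S,\qquad E^\eps f_S=f_S\ \text{ otherwise}.
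\end{equation}
We call the first case a \emph{removal}.

\emph{Comparing the counts.} The \emph{pattern} of a plan is obtained by dropping the superscripts of $o^\eps,g^\eps,e^\eps$ and replacing every copy operator by the letter~$c$. The conditions on $z^+,z^-,w$ say precisely that the pattern contains $g$ and that its first letter other than $c$ is~$o$. They do not depend on~$\eps$. For such a pattern $\tau_1\cdots\tau_k$, the number of plans with $o^\eps$ is the value in the initial state of
\[
A_{\tau_1}\cdots A_{\tau_k}\chi,\qquad\text{where }A_c=H,\quad A_e=E^\eps,\quad A_o=A_g=\mathrm{id},
\]
and $\chi=\prod_{v\in\mu_0}(1+\sigma_v)/2$ indicates the goal on the main variables.

The function $\chi$ is a positive combination of the $f_S$ with $S\subseteq S_0=\{\sigma_v\mid v\in\mu_0\}$, and these sets are legal. Expand the expression from right to left using~\eqref{eq:H} and~\eqref{eq:E}, and sum over all admissible patterns of length at most~$\ell$. This writes $N^\eps$ as a sum over sequences of legal sets. Each term is a positive weight, the same for both~$\eps$, times $\eps^d$, where $d$ is its number of removals. Hence $N^+-N^-$ is twice the total weight of the terms with odd~$d$.

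If the automaton does not accept, no legal set contains $\sigma_{v_*}$. Then there are no removals, and $N^+=N^-$. If it accepts, some sequence of $n<2^{|V|}$ firings leads from $\mu_0$ to a marking that contains~$v_*$. Starting from~$S_0$, each firing is simulated by the four moves (M1), (M1), (M2), (M3). The pattern $o\,g\,e\,c^{4n}$ has length at most~$\ell$ and thus contributes a term with exactly one removal. So $N^+>N^-$.

Consequently, $\prob_\ell[\Pi,o^-]=1/2$ if the automaton does not accept, and $\prob_\ell[\Pi,o^-]<1/2$ if it does. The task and the binary representation of $\ell$ are computable in polynomial time, which proves hardness of both problems.
\end{proof}

\end{document}
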